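# Spectral Norm Oracle Inequalities for Inverse Covariance Matrix Estimation via Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The oracle inequality of Yuan (2010) bounds the spectral norm error of an inverse covariance estimate by the matrix $\ell_1$ distance from the truth to a sparse graphical model. We ask for which graphs this distance can be measured in the spectral norm as well, and at what price. We show that, for every graph, the best leading constant is governed by the least Schur multiplier norm of a matrix that equals one on the graph and has short columns. A semidefinite program attains this constant, and a duality argument shows that no estimate does essentially better. This yields a necessary and sufficient condition for a family of graphs to admit a spectral norm oracle inequality. Lattices and planar graphs satisfy the condition at every bandwidth, whereas hypercubes do not. On vertex- and edge-transitive graphs, the price is an explicit function of the adjacency spectrum.

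**Keywords:** Gaussian graphical model, inverse covariance matrix, misspecification, oracle inequality, Schur multiplier, semidefinite programming, tapering

## 1. Introduction

Suppose that we observe $n$ independent copies of $X\sim\mathcal N(0,\Sigma_0)$ in dimension $p\ge n$ and wish to estimate $\Omega_0=\Sigma_0^{-1}$. Graphical models make this possible by restricting the nonzero entries of $\Omega_0$ to a sparse graph. Such a model is seldom exact, so one needs to know how its error carries over to the estimate. Yuan (2010, Corollary 2) proved an oracle inequality of the form
$$\|\hat\Omega-\Omega_0\|_{\ell_2}\le C\inf_\Omega\Big\{\|\Omega-\Omega_0\|_{\ell_1}+\deg(\Omega)\sqrt{n^{-1}\log p}\Big\},$$
where $\Omega$ ranges over a suitable oracle set. The two sides use different operator norms, and the difference can be large. A perturbation of spectral norm $\varepsilon$ may have $\ell_1$ norm $\varepsilon\sqrt p$, in which case the inequality gives no information.

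Later work on sparse inverse covariance matrices (Cai, Liu and Luo, 2011; Cai, Liu and Zhou, 2016) also controls departures from sparsity through the absolute values of the entries. So does the minimax theory of bandable matrices (Cai, Zhang and Zhou, 2010; Hu and Negahban, 2017). For linearly ordered variables, Bien, Bunea and Xiao (2016) consider covariance matrices that are close to banded ones in operator norm. Banding has been extended to general metrics and graphs by Bickel and Lindner (2012) and Bien (2019), and Meng et al. (2014) study the infinite-sample bias caused by a wrong graph. Closest to our tools are Levina and Vershynin (2012) and Chen, Gittens and Tropp (2012), who bound the fluctuation of a sample covariance matrix multiplied entrywise by an arbitrary mask. They leave aside the bias and the choice of the mask. To our knowledge, the effect of spectral norm misspecification on a general graph has not been determined.

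In this paper we determine it. Let $G$ be a given graph of degree $d$, and let $\varepsilon$ be the spectral distance from $\Omega_0$ to the matrices supported on $G$. We define a computable function $\Lambda_G(k)$ with values in $[1,\sqrt d]$. We then construct an estimate whose error, when $\sqrt d\,\varepsilon$ and $dn^{-1/2}\log p$ are bounded, is at most a constant times
$$\inf_{k\ge d}\Big\{\Lambda_G(k)\,\varepsilon+\sqrt{k/n}\,\log p\Big\}.$$
Conversely, if any estimate has risk at most $L\varepsilon+\sqrt{k/n}$ for all well-conditioned $\Omega_0$, with $k/n$ small, then $\Lambda_G(Cd^2k)\le CL$.

The price of misspecification is therefore not a function of the degree, and it can depend on the sample size. It is bounded on lattices of fixed dimension, however large the neighborhoods. On the hypercube, the minimax risk has the exact order $\varepsilon\sqrt{\log p/\log(n\varepsilon^2)}$ over a wide range of $\varepsilon$.

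Our approach borrows from coarse geometry. Chen et al. (2008) introduced the operator norm localization property. Sako (2014) showed that it is equivalent to the existence of positive definite tapering kernels, known as property A. When it fails, Roe and Willett (2014) construct operators with small entries and large norm, called ghosts. Our least favorable perturbations are quantitative versions of these operators. Obtaining them from the dual of a bias-variance problem follows the general idea of Donoho (1994).

Section 2 constructs the estimate and Section 3 states the main results. Examples are worked out in Section 4, and Section 5 discusses what remains open. Section 6 contains the proofs.

## 2. Methodology

Let $G$ be a graph on $\{1,\dots,p\}$ with at least one edge. Write $i\sim j$ if $i=j$ or $ij$ is an edge, and put $N_j=\{i:i\sim j\}$ and $d=\max_j|N_j|$. We denote the spectral norm by $\|\cdot\|$, the largest Euclidean norm of a column by $\|\cdot\|_{\rm col}$, and the entrywise product by $\circ$. Let $\mathcal S(G)$ be the space of symmetric matrices whose $(i,j)$ entry vanishes unless $i\sim j$, and let
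$$\varepsilon_G(A)=\min_{D\in\mathcal S(G)}\|A-D\|.$$

Fix $\nu\ge2$, and let $\mathcal C$ be the set of symmetric matrices with spectrum in $[\nu^{-1},\nu]$. Throughout, $\Omega_0\in\mathcal C$, $4\le n\le p$, and
$$\delta=n^{-1/2}\log p.$$

### 2.1 Masks and Schur Multipliers

The Schur multiplier norm of a matrix $M$ is $\|M\|_\circ=\max\{\|M\circ F\|:\|F\|\le1\}$. It is at least $\max_{i,j}|M_{ij}|$. By a classical theorem (see Paulsen, 2002, Chapter 8),
$$\|M\|_\circ=\min\Big\{\max_i\|\xi_i\|\,\max_j\|\zeta_j\|:\ M_{ij}=\langle\xi_i,\zeta_j\rangle\text{ in a Hilbert space}\Big\}.\tag{1}$$
For symmetric $M$, with $|M|=(M^2)^{1/2}$, it follows that
$$\|M\|_\circ\le\max_i|M|_{ii}\le\|M\|_{\rm col}.\tag{2}$$

A *mask* for $G$ is a symmetric matrix $M$ with $M_{ij}=1$ whenever $i\sim j$. Its other entries are arbitrary real numbers. Multiplication by a mask leaves $\mathcal S(G)$ unchanged. It amplifies the model error by at most $\|M\|_\circ$, while $\|M\|_{\rm col}$ measures how much noise it lets through. For $k\ge d$, define
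$$\Lambda_G(k)=\min\big\{\|M\|_\circ:\ M\text{ is a mask},\ \|M\|_{\rm col}^2\le k\big\}.\tag{3}$$
By (1), this is a semidefinite program. The function $\Lambda_G$ is nonincreasing, with $\Lambda_G(d)\le\sqrt d$ and $\Lambda_G(p)=1$.

We modify the optimal mask so as to control its spectral norm. Let $M$ attain (3), and let $H$ be the part of its spectral decomposition with eigenvalues exceeding $k$ in absolute value. Put
$$M_k=M-H+M\circ H.\tag{4}$$
This is again a mask.

### 2.2 Initial Estimate

Split the sample into two halves, with second moment matrices $\tilde S$ and $S$. As in Yuan (2010), we start by regressing each variable on the others, here using least squares on its neighbors. Thus the $j$th column of $\tilde\Omega$ vanishes outside $N_j$, and
$$\tilde\Omega_{N_j,j}=(\tilde S_{N_j,N_j})^{-1}e_j.\tag{5}$$
If one of these submatrices is singular, we simply take $\hat\Omega=I$ as the final estimate.

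The initial estimate is inadequate even without noise. For $\Omega_0=I+E$ it equals $I+M\circ E$ to first order, where $M$ is the zero-one mask of $G$. The multiplier norm of this mask can be much larger than necessary.

### 2.3 Symmetrization

We replace Yuan's $\ell_1$ symmetrization with a program that uses the masks $M_k$. By König's edge coloring theorem, the zero-one mask is a sum $\Pi_1+\dots+\Pi_d$ of zero-one matrices, each having at most one nonzero entry in every row and column. Put
$$\Pi_0=\tilde\Omega'/\|\tilde\Omega\|,\qquad\mathcal K=\{2^jd:\ j=0,1,\dots,\ 2^jd\,\delta^2\le2\}.$$

> **ALGORITHM FOR COMPUTING $\hat\Omega$**
>
> **Input:** $G$, $\tilde S$, $S$, $\nu$ and a tuning constant $C_0$.
>
> - Compute $M_k$ for $k\in\mathcal K$ by (4), and $\tilde\Omega$ by (5).
> - Minimize $t$ over $\Omega\in\mathcal S(G)$, $Y\in\mathbb R^{p\times p}$ and $t\ge0$, subject to
> $$\|\Omega\|\le2\nu,\qquad\|Y\|\le t,\qquad\|\Omega-\tilde\Omega\|_{\rm col}\le t+C_0\sqrt d\,\delta,$$
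> $$\big\|M_k\circ[\Pi_l(S\Omega-I-Y)]\big\|\le C_0\sqrt k\,\delta\qquad(k\in\mathcal K,\ 0\le l\le d).\tag{6}$$
>
> **Output:** the component $\hat\Omega$ of a minimizer $(\hat\Omega,\hat Y,\hat t)$.

The program is semidefinite, and $\Omega=0$, $Y=-I$ is feasible for large $t$. Constraint (6) is a spectral analogue of the constraints in Yuan (2010) and Cai, Liu and Luo (2011). The variable $Y$ absorbs the model error, whose size need not be known.

## 3. Theory

### 3.1 Oracle Inequality

**Theorem 1** *For every $a>0$ there are constants $C_0$ and $C$, depending only on $a$ and $\nu$, such that with probability at least $1-p^{-a}$,*
$$\|\hat\Omega-\Omega_0\|\le C\inf_{k\ge d}\Big\{\Lambda_G(k)\,\varepsilon+\big(1+\sqrt d\,\varepsilon+d\delta\big)\sqrt k\,\delta\Big\},\qquad\varepsilon=\varepsilon_G(\Omega_0).\tag{7}$$

No bound on the $\ell_1$ norm of any matrix is assumed. The next result shows that a good mask lies behind every oracle inequality, whatever the estimate.

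**Theorem 2** *There are absolute constants $c,C>0$ with the following property. Let $L\ge1$ and $0<k\le cn$, and suppose that some estimate $\bar\Omega$ satisfies*
$$\mathbb E\|\bar\Omega-\Omega_0\|\le L\,\varepsilon_G(\Omega_0)+\sqrt{k/n}\qquad\text{for all }\Omega_0\in\mathcal C.$$
*Then $G$ has a mask with $\|M\|_\circ\le CL$ and $\|M\|_{\rm col}^2\le Cd^2k$. If $G$ is vertex-transitive, the factor $d^2$ can be omitted.*

Together, the two theorems tell us exactly when the $\ell_1$ norm can be replaced by the spectral norm.

**Corollary 3** *For a family $\mathcal G$ of graphs, of arbitrary sizes $p$ and degrees $d$, the following are equivalent.*

*(a) There are constants $L$ and $b$ such that, for every $G\in\mathcal G$ and $4\le n\le p$, some estimate satisfies*
$$\mathbb E\|\bar\Omega-\Omega_0\|\le L\inf_{\Omega\in\mathcal S(G)}\|\Omega-\Omega_0\|+\frac{(d\log p)^b}{\sqrt n}\qquad\text{for all }\Omega_0\in\mathcal C.$$

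*(b) There is a constant $b'\ge1$ such that $\sup_{G\in\mathcal G}\Lambda_G\big((d\log p)^{b'}\big)<\infty$.*

The graph may also be chosen from a list, such as the list of all bandwidths in a given geometry.

**Corollary 4** *Given at most $p$ graphs on $\{1,\dots,p\}$, there is an estimate that satisfies (7) for all of them simultaneously, with probability at least $1-p^{-a}$.*

### 3.2 Approximately Sparse Models

For $0<\varepsilon\le1$, consider the class $\mathcal M(G,\varepsilon)=\{A\in\mathcal C:\varepsilon_G(A)\le\varepsilon\}$ and the minimax risk
$$\mathcal R(G,\varepsilon)=\inf_{\bar\Omega}\sup_{\Omega_0\in\mathcal M(G,\varepsilon)}\mathbb E\|\bar\Omega-\Omega_0\|.$$
It is described by the function
$$K_G(\varepsilon,\sigma)=\min_{k\ge d}\big\{\varepsilon\Lambda_G(k)+\sigma\sqrt k\big\}=\min_{M\text{ a mask}}\big\{\varepsilon\|M\|_\circ+\sigma\|M\|_{\rm col}\big\}.$$

**Theorem 5** *There are an absolute constant $c>0$ and a constant $C$ depending only on $\nu$ such that, for every graph,*
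$$c\min\{1,\underline K\}\le\mathcal R(G,\varepsilon)\le C\min\Big\{1,\ K_G\big(\varepsilon,(1+\sqrt d\,\varepsilon+d\delta)\delta\big)\Big\},$$
*where*
$$\underline K=\max\left\{\frac{K_G(\varepsilon,n^{-1/2})}{\log\log(8d)},\ K_G(\varepsilon,n^{-1/2}/d)\right\}.$$
*If $G$ is vertex-transitive, one can take $\underline K=K_G(\varepsilon,n^{-1/2})$.*

When $\sqrt d\,\varepsilon+d\delta$ is bounded, the two bounds differ by a factor $\log^2p$ in the sample size and by at most a factor of order $\log\log(8d)$ in the risk. The same function governs the covariance matrix, for which a well-chosen taper is nearly minimax on every graph.

**Theorem 6** *The lower bounds of Theorem 5 also hold for estimating $\Sigma_0$ over $\Sigma_0\in\mathcal M(G,\varepsilon)$. The minimax risk of this problem is at most $C\min\{1,K_G(\varepsilon,\delta)\}$. This bound is attained by $M_k\circ S$ for a suitable $k$, with eigenvalues clipped to $[\nu^{-1},\nu]$.*

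## 4. Examples

Graphs that can be cut into small pieces have a bounded leading constant.

**Proposition 7** *Suppose that there is a random partition of the vertices into blocks of size at most $k$ such that each $N_j$ lies within one block with probability at least $1/2$. Then $\Lambda_G(2k)\le\sqrt2$.*

A *lattice graph* has its vertices in $\mathbb Z^m$, with $i\sim j$ when $\|i-j\|_\infty\le R$ for an integer $R\ge1$. A randomly shifted tiling by cubes of side $4mR$ cuts $N_j$ with probability at most $1/2$. Each cube is a union of $(4m)^m$ cliques. Hence $\Lambda_G(2(4m)^md)\le\sqrt2$ for every $R$.

Next, let $G$ join the vertices within distance $R$ in a graph $G_0$ that excludes a fixed minor, for example a planar graph. There is an integer $b$, depending only on the minor, such that $G_0$ has a random partition with two properties (Klein, Plotkin and Rao, 1993; Abraham et al., 2019). Vertices in the same block are within distance $bR$, and each ball of radius $R$ is uncut with probability at least $1/2$. The blocks then have at most $d^b$ vertices, so $\Lambda_G(2d^b)\le\sqrt2$. Corollary 3(a) thus holds uniformly over all such graphs and bandwidths.

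For graphs with enough symmetry there is a formula. Let $\mu$ be a uniformly chosen eigenvalue of the adjacency matrix, counted with multiplicity. For $0<u\le1$, define
$$\theta(u)^2=\max\big\{u^{-1}\mathbb E[\mu^2w(\mu)]:\ 0\le w\le1,\ \mathbb Ew(\mu)=u\big\}.$$
In words, $\theta(u)$ is the root mean square of the fraction $u$ of eigenvalues that are largest in absolute value.

**Proposition 8** *Let $G$ be vertex- and edge-transitive with valency $r=d-1$. For $0<\sigma\le\varepsilon$,*
$$\frac{\varepsilon r}{\theta(\sigma^2/\varepsilon^2)}\le K_G(\varepsilon,\sigma)\le\frac{5\varepsilon r}{\theta(\sigma^2/\varepsilon^2)}.$$
*The first inequality holds for every regular graph.*

The price of misspecification is thus the ratio of the top eigenvalue to the typical size of the top $p/(n\varepsilon^2)$ eigenvalues. In the following cases the upper and lower bounds agree up to constants.

**Corollary 9** *Suppose that $\sqrt d\,\delta\le\varepsilon\le d^{-1/2}$. Then*
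$$\mathcal R(G,\varepsilon)\asymp\begin{cases}\varepsilon&\text{for lattice graphs of fixed dimension},\\[2pt]\varepsilon\sqrt{\log p/\log(n\varepsilon^2)}&\text{for the hypercube},\\[2pt]\varepsilon\sqrt d&\text{for connected vertex-transitive Ramanujan graphs}.\end{cases}$$

## 5. Discussions

In the matrix $\ell_1$ norm, multiplication by a zero-one mask is a contraction, so the geometry of the graph plays no role in Yuan's leading constant. In the spectral norm, the optimal mask may need many nonzero entries outside the graph, and whether a good one exists depends on the geometry. Theorem 2 shows that when none exists, no other method can succeed, even though the graph is known.

Some gaps remain. We do not know whether the factor $\log\log(8d)$ in Theorem 5 or the factor $1+\sqrt d\,\varepsilon+d\delta$ in (7) is needed, and we have not optimized the power of $\log p$. None of these affects Corollaries 3 and 9. Our results concern Gaussian data and a given graph or a short list of graphs. They do not cover a search over all relabelings of a graph. Finally, the program has polynomial size but is much larger than Yuan's linear programs, and we have not tested it numerically.

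## 6. Proofs

### 6.1 Proof of Theorem 1

Here $C$ denotes constants depending only on $a$ and $\nu$. Since $\|\hat\Omega-\Omega_0\|\le3\nu$ always holds, we may assume that $\sqrt d\,\delta$ is below a small constant, and we need only consider $k$ with $k\delta^2\le1$. Increasing $k$ by a factor of at most two, we may also assume that $k\in\mathcal K$.

**Lemma 10** *We have $\|M_k\|_\circ\le3\Lambda_G(k)$, $\|M_k\|_{\rm col}\le2\sqrt k$ and $\|M_k\|\le2k$.*

**Proof** In the notation of (4), $|H|\preceq M^2/k$, and the diagonal entries of $M^2$ are at most $k$. So $\|H\|_\circ\le1$ by (2). Hence $\|M_k\|_\circ\le2\|M\|_\circ+1\le3\Lambda_G(k)$.

Both $H$ and $M-H$ are obtained by applying an orthogonal projection to the columns of $M$, so their columns have norm at most $\sqrt k$. The same holds for $M\circ H$, because $|H_{ij}|\le1$. This gives the second bound.

Finally, $\|M-H\|\le k$. By Cauchy-Schwarz, the absolute column sums of the symmetric matrix $M\circ H$ are at most $k$, so $\|M\circ H\|\le k$. ∎

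The next lemma adapts the variance calculation of Chen, Gittens and Tropp (2012).

**Lemma 11** *Let $k\in\mathcal K$, and let $P,Q$ be fixed matrices of spectral norm at most one. With probability at least $1-p^{-a-3}$,*
$$\|M_k\circ[P(S-\Sigma_0)Q]\|\le C\sqrt k\,\delta.$$

**Proof** Put $u=PX$, $v=Q'X$ and $W=\operatorname{diag}(u)M_k\operatorname{diag}(v)$. The matrix in question is an average of at least $n/3$ independent copies of $W-\mathbb EW$. Both $u$ and $v$ are Gaussian with covariance at most $\nu I$. For a unit vector $z$, Cauchy-Schwarz and the Gaussian fourth moment give
$$\mathbb E\|W'z\|^2=\sum_j\mathbb E\Big[v_j^2\Big(\sum_i(M_k)_{ij}z_iu_i\Big)^2\Big]\le3\nu^2\sum_{i,j}(M_k)_{ij}^2z_i^2\le12\nu^2k.$$
The same bound holds for $\mathbb E\|Wz\|^2$.

For $b\ge2$, let $\mathcal E$ be the event that all $u_i^2$ and $v_i^2$ are at most $2b\nu\log p$, and put $\bar W=W\mathbf 1_{\mathcal E}$. Then $\mathbb P(\mathcal E^c)\le4p^{1-b}$ and $\|\bar W\|\le4b\nu k\log p$. Moreover,
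$$\|\mathbb EW-\mathbb E\bar W\|\le\{12\nu^2k\,\mathbb P(\mathcal E^c)\}^{1/2}\le C\sqrt{k/n}.$$

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). For independent centered $p\times p$ matrices $Z_i$ with $\|Z_i\|\le\rho$, and with $\sum\mathbb EZ_iZ_i'$ and $\sum\mathbb EZ_i'Z_i$ both of norm at most $s^2$, it states that
$$\mathbb P\Big(\Big\|\sum Z_i\Big\|\ge t\Big)\le2p\exp\Big(-\frac{t^2/2}{s^2+\rho t/3}\Big).$$
Hence, with probability at least $1-p^{-a-3}/2$, the average of the copies of $\bar W-\mathbb E\bar W$ has norm at most
$$C\big(\sqrt{k\log p/n}+k\delta^2\big)\le C'\sqrt k\,\delta.$$
The probability that some copy of $\bar W$ differs from the corresponding $W$ is at most $4p^{2-b}$. Taking $b=a+7$ completes the proof. ∎

Let $\Omega_*\in\mathcal S(G)$ satisfy $\|\Omega_*-\Omega_0\|=\varepsilon$, and put $Y_*=\Sigma_0\Omega_*-I$ and $t_*=2\nu^2\varepsilon$. Since $\varepsilon\le\|\Omega_0\|\le\nu$, we have $\|\Omega_*\|\le2\nu$. Also $\|Y_*\|\le\nu\varepsilon$.

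**Lemma 12** *If $C_0$ is large enough, then $(\Omega_*,Y_*,t_*)$ is feasible with probability at least $1-p^{-a}$.*

**Proof** For a fixed set $N$ of at most $d$ indices, the usual bound for Gaussian sample covariance matrices (Vershynin, 2018, Section 4.7) gives
$$\|(\tilde S-\Sigma_0)_{N,N}\|\le C\big\{\sqrt{(d+s)/n}+(d+s)/n\big\}$$
with probability at least $1-2e^{-s}$. So, with probability at least $1-p^{-a}/2$, this norm is at most $C\sqrt d\,\delta\le1/(2\nu)$ for all $N=N_j$. In that case $\|(\tilde S_{N,N})^{-1}\|\le2\nu$. The $j$th column of $\Omega_*$ is supported on $N=N_j$, and therefore
$$(\tilde\Omega-\Omega_*)_{N,j}=(\tilde S_{N,N})^{-1}\big\{-(Y_*)_{N,j}+(\Sigma_0-\tilde S)_{N,N}(\Omega_*)_{N,j}\big\}.$$
It follows that $\|\tilde\Omega-\Omega_*\|_{\rm col}\le t_*+C\sqrt d\,\delta$.

Next, $S\Omega_*-I-Y_*=(S-\Sigma_0)\Omega_*$. Conditionally on $\tilde S$, apply Lemma 11 with $P=\Pi_l$ and $Q=\Omega_*/(2\nu)$. There are at most $2p^2$ pairs $(k,l)$, so (6) fails with probability at most $p^{-a}/2$. ∎

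We now work on the event of Lemma 12, where $\hat t\le t_*$. Put $\hat R=S\hat\Omega-I-\hat Y$ and $R_*=S\Omega_*-I-Y_*$. Because $S$, $\hat\Omega$ and $\Omega_*$ are symmetric,
$$\hat\Omega-\Omega_*=\Omega_*(S\hat\Omega-I)-[\hat\Omega(S\Omega_*-I)]'.$$
The left side lies in $\mathcal S(G)$ and is unchanged by the mask. Thus
$$\|\hat\Omega-\Omega_*\|\le\|M_k\circ[\Omega_*(\hat R+\hat Y)]\|+\|M_k\circ[\hat\Omega(R_*+Y_*)]\|.\tag{8}$$

Let $\Omega\in\{\hat\Omega,\Omega_*\}$, $Y\in\{\hat Y,Y_*\}$ and $R\in\{\hat R,R_*\}$. By Lemma 10,
$$\|M_k\circ(\Omega Y)\|\le3\Lambda_G(k)\cdot2\nu t_*=12\nu^3\Lambda_G(k)\varepsilon.\tag{9}$$
The matrix $\Omega-\tilde\Omega'$ is supported on the pairs $i\sim j$, and its rows have norm at most $\eta=t_*+C_0\sqrt d\,\delta$. Hence
$$\Omega=\|\tilde\Omega\|\,\Pi_0+\sum_{l=1}^dW_l\Pi_l,$$
where the $W_l$ are diagonal and $\sum_lW_l^2\preceq\eta^2I$. For any matrices $T_l$, multiplying a block row by a block column gives
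$$\Big\|\sum_{l=1}^dW_lT_l\Big\|\le\sqrt d\,\eta\max_l\|T_l\|.$$
In particular, $\|\tilde\Omega\|\le2\nu+\sqrt d\,\eta$. Diagonal factors can be taken out of an entrywise product, so (6) yields
$$\|M_k\circ(\Omega R)\|\le(\|\tilde\Omega\|+\sqrt d\,\eta)\,C_0\sqrt k\,\delta\le2C_0(\nu+\sqrt d\,\eta)\sqrt k\,\delta.\tag{10}$$
Combining (8), (9), (10) and $\|\Omega_*-\Omega_0\|=\varepsilon$ proves (7). ∎

### 6.2 Proof of Theorems 5 and 6

The upper bound of Theorem 5 follows from Theorem 1 with $a=1$, since the exceptional event contributes at most $3\nu/p\le3\nu\delta$ to the risk.

For the upper bound of Theorem 6, we may assume that $K_G(\varepsilon,\delta)\le1$ and round the minimizing $k$ up to $\mathcal K$. The bias of $M_k\circ S$ is at most $(1+3\Lambda_G(k))\varepsilon$, and Lemma 11 bounds its fluctuation. Clipping the eigenvalues gives a nearest point of $\mathcal C$. It therefore at most doubles the error and keeps it below $\nu$.

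For the lower bounds, put $\sigma_0=n^{-1/2}$, and let $\mathcal A$ be the set of symmetric matrices $A$ with $\varepsilon_G(A)\le\varepsilon$. This set is convex and closed under negation. It is also closed under $A\mapsto TAT$ for diagonal $T$ with $\|T\|\le1$. Define
$$\omega=\sup\big\{\|A_{U,V}\|:\ A\in\mathcal A,\ U\cap V=\emptyset,\ \text{every row of }A_{U,V}\text{ has norm at most }\sigma_0\big\}.$$
We first bound the risk from below in terms of $\omega$, and then compare $\omega$ with $K_G$.

**Lemma 13** *Both minimax risks are at least $\min\{1,\omega\}/32$.*

**Proof** We use Assouad's method. Take $A,U,V$ as in the definition of $\omega$, with $\alpha=\|A_{U,V}\|>0$. For $s\in\{\pm1\}^U$, let $T_\pm$ be diagonal with entries $s$ on $U$, $\pm1$ on $V$, and zero elsewhere. Then
$$A^s=(T_+AT_+-T_-AT_-)/2\in\mathcal A.$$
This matrix consists of the block $\operatorname{diag}(s)A_{U,V}$ and its transpose, so its norm is $\alpha$. With $\gamma=\min\{1,1/\alpha\}/8$, the matrices $\Omega^s=I+\gamma A^s$ belong to $\mathcal M(G,\varepsilon)$ and have eigenvalues at least $1/2$.

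If $s$ and $s'$ differ in one coordinate, then $\Delta=\Omega^s-\Omega^{s'}$ has squared Frobenius norm at most $8\gamma^2/n$. The sum of the two Kullback-Leibler divergences between the corresponding samples is
$$\tfrac n2\operatorname{tr}\big[\Delta(\Omega^s)^{-1}\Delta(\Omega^{s'})^{-1}\big]\le16\gamma^2\le\tfrac14.$$
The formula is the same if the $\Omega^s$ are used as covariance matrices. By Pinsker's inequality, when $s$ is uniform, any guess of $s_i$ is wrong with probability at least $1/4$.

Let $v$ be a unit vector supported on $V$ such that $g=A_{U,V}v_V$ has norm $\alpha$. Then $(\Omega^sv)_i=\gamma s_ig_i$ for $i\in U$. Given an estimate $\bar\Omega$, let $\hat s_i$ be the sign of $g_i(\bar\Omega v)_i$, with ties broken arbitrarily. We have
$$\|\bar\Omega-\Omega^s\|\ge\gamma\Big(\sum_{i\in U}g_i^2\,\mathbf 1\{\hat s_i\ne s_i\}\Big)^{1/2}\ge\frac\gamma\alpha\sum_{i\in U}g_i^2\,\mathbf 1\{\hat s_i\ne s_i\}.$$
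The Bayes risk is therefore at least $\gamma\alpha/4=\min\{1,\alpha\}/32$. ∎

**Lemma 14** *We have $\omega\ge\max\{\varepsilon/2,\sigma_0\}$. If $A\in\mathcal A$ and $\|A\|_{\rm col}\le t\sigma_0$ with $t\ge1$, then $\|A\|\le3t\omega$.*

**Proof** Placing the value $\sigma_0$ on one edge shows that $\omega\ge\sigma_0$. Next take $A_{i1}=A_{1i}=\varepsilon/\sqrt p\le\sigma_0$ for $i\ge2$, with all other entries zero. Its norm lies in $[\varepsilon/2,\varepsilon]$, and $U=\{2,\dots,p\}$, $V=\{1\}$ gives $\omega\ge\varepsilon/2$.

For the last claim, scaling reduces to $t=1$. Assign each vertex independently and uniformly to $U$ or $V$. The off-diagonal part of $A$ is twice the expectation of the matrix formed by the blocks $A_{U,V}$ and $A_{V,U}$, so its norm is at most $2\omega$. The diagonal part has norm at most $\sigma_0\le\omega$. ∎

The next lemma turns the absence of a good mask into a perturbation that is hard to estimate.

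**Lemma 15** *Let $\sigma>0$ and $K=K_G(\varepsilon,\sigma)$. There are symmetric matrices $E$ and $A$, and a vector $x$ with positive entries, such that*
$$D:=E+A\in\mathcal S(G),\qquad\|E\|\le\varepsilon,\qquad\|x\|^2\le4,\qquad x'Dx=K,$$
*and*
$$\sum_{j:\,x_j\ge x_i/t}A_{ij}^2\le t^2\sigma^2\qquad\text{for all }i\text{ and all }t\ge1.\tag{11}$$
*If $G$ is vertex-transitive, $x$ can be taken constant.*

**Proof** Give the symmetric matrices the norm $\varepsilon\|\cdot\|_\circ+\sigma\|\cdot\|_{\rm col}$. Then $K$ is the distance from the all-ones matrix to the subspace of matrices that vanish at all $i\sim j$. By the Hahn-Banach theorem, there is $Z\in\mathcal S(G)$ with $\sum_{i,j}Z_{ij}=K$ and
$$\operatorname{tr}(ZM)\le\varepsilon\|M\|_\circ+\sigma\|M\|_{\rm col}\qquad\text{for all symmetric }M.$$

Write $\operatorname{sym}B=(B+B')/2$. On symmetric matrices, $\|\cdot\|_\circ$ is the support function of the convex hull of the matrices $\operatorname{sym}[\operatorname{diag}(u)F\operatorname{diag}(v)]$, where $u,v$ are unit vectors and $\|F\|\le1$. Likewise, $\|\cdot\|_{\rm col}$ is the support function of $\{\operatorname{sym}H:\sum_j\|H_{\cdot j}\|\le1\}$. Both sets are compact and convex, and support functions add under Minkowski sums. Hence
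$$Z=\varepsilon\sum_\beta\pi_\beta\operatorname{sym}[\operatorname{diag}(u^\beta)F^\beta\operatorname{diag}(v^\beta)]+\sigma\operatorname{sym}H\tag{12}$$
for a probability vector $\pi$ and some $u^\beta,v^\beta,F^\beta,H$ of the kind just described.

Define
$$y_i=\tfrac12\sum_\beta\pi_\beta\{(u_i^\beta)^2+(v_i^\beta)^2\},\qquad w_i=\|H_{\cdot i}\|,\qquad z_i=\sum_{j:\,w_j>0}H_{ij}^2/w_j.$$
Each of these three vectors has sum at most one. Put $x_i=(y_i+w_i+z_i+1/p)^{1/2}$, so that $\|x\|^2\le4$. Obtain $D$, $E$ and $A$ from the three matrices in (12), in order, by dividing each $(i,j)$ entry by $x_ix_j$. Then $D=E+A\in\mathcal S(G)$ and $x'Dx=K$.

For a unit vector $g$, with division understood entrywise,
$$|g'Eg|\le\varepsilon\sum_\beta\pi_\beta\|u^\beta\circ g/x\|\,\|v^\beta\circ g/x\|\le\varepsilon\sum_ig_i^2y_i/x_i^2\le\varepsilon.$$
Moreover, $A_{ij}=\sigma(H_{ij}+H_{ji})/(2x_ix_j)$, and
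$$\sum_j\frac{H_{ij}^2}{x_i^2x_j^2}\le\frac{z_i}{x_i^2}\le1,\qquad\sum_{j:\,x_j\ge x_i/t}\frac{H_{ji}^2}{x_i^2x_j^2}\le\frac{t^2w_i^2}{x_i^4}\le t^2.$$
This proves (11).

If $G$ is vertex-transitive, first average (12) over its automorphism group. This preserves the form of (12) and makes $y$, $w$ and $z$ invariant, hence constant. ∎

Note that $A=D-E\in\mathcal A$. If $G$ is vertex-transitive, take $\sigma=\sigma_0$. Then (11) gives $\|A\|_{\rm col}\le\sigma_0$, and Lemma 14 yields
$$K\le4\|D\|\le4(\varepsilon+3\omega)\le20\omega.$$
Together with Lemma 13, this settles the vertex-transitive case.

For a general graph, we first pass to a set of vertices on which $x$ varies moderately. By (11) and symmetry, $|A_{ij}|\le\sigma$ for all $i,j$. Every mask has $\|M\|_\circ\ge1$ and $\|M\|_{\rm col}\ge\sqrt d$, so $K\ge\varepsilon+\sqrt d\,\sigma$. Consequently
$$\sum_i|D_{ij}|\le\sum_{i\sim j}(|E_{ij}|+|A_{ij}|)\le\sqrt d\,\varepsilon+d\sigma\le\sqrt d\,K.$$
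Call $\ell_i=\lfloor\log_2x_i\rfloor$ the level of $i$, and put $h=\lceil\log_2(16\sqrt d)\rceil$. If $\ell_j-\ell_i>h$, then $x_i\le x_j/(16\sqrt d)$. Thus
$$\sum_{|\ell_i-\ell_j|>h}x_ix_j|D_{ij}|\le\frac{2\|x\|^2\sqrt d\,K}{16\sqrt d}\le\frac K2.$$

Let $f_q(t)=(1-|t|/q)_+$. The trapezoid $2f_{2h}-f_h$, which is also the taper used by Cai, Zhang and Zhou (2010), takes values in $[0,1]$ and equals one on $[-h,h]$. Therefore
$$\sum_{i,j}(2f_{2h}-f_h)(\ell_i-\ell_j)\,x_ix_jD_{ij}\ge K/2.\tag{13}$$
For an integer $q$, the number of windows of $q$ consecutive levels that contain both $\ell_i$ and $\ell_j$ is $qf_q(\ell_i-\ell_j)$. Each vertex lies in $q$ such windows. Hence
$$\Big|\sum_{i,j}f_q(\ell_i-\ell_j)\,x_ix_jD_{ij}\Big|\le4\max_W\|D_{W,W}\|,$$
where $W$ ranges over the vertex sets of these windows. By (13), some set $W$ spanning at most $2h$ consecutive levels has $\|D_{W,W}\|\ge K/24$. Let $\bar A\in\mathcal A$ agree with $A$ on $W\times W$ and vanish elsewhere. Then
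$$K\le24(\varepsilon+\|\bar A\|)\le48\omega+24\|\bar A\|.\tag{14}$$

*The case $\sigma=\sigma_0/d$.* On $W$, the ratios $x_i/x_j$ are at most $2^{2h}\le1024d$. So (11) gives $\|\bar A\|_{\rm col}\le1024\sigma_0$. By Lemma 14 and (14), $K_G(\varepsilon,\sigma_0/d)\le C\omega$ for an absolute constant $C$.

*The case $\sigma=\sigma_0$.* Shift the levels in $W$ so that they lie in $\{0,\dots,2h-1\}$. Let $A^{(s)}$ retain the entries of $\bar A$ for which $\lfloor\ell_i/2^s\rfloor=\lfloor\ell_j/2^s\rfloor$. It is the average of $T\bar AT$ over diagonal sign matrices that are constant on these blocks, so it lies in $\mathcal A$. By (11) and Lemma 14, $\|A^{(0)}\|\le6\omega$.

Let $U$ and $V$ be the sets of $i\in W$ for which $\lfloor\ell_i/2^s\rfloor$ is even and odd, respectively. The difference $A^{(s+1)}-A^{(s)}$ consists of the block $A^{(s+1)}_{U,V}$ and its transpose. Every nonzero entry $(i,j)$ of this block has $x_j>x_i$, so its rows have norm at most $\sigma_0$ by (11). The difference therefore has norm at most $\omega$. Since $A^{(s)}=\bar A$ once $2^s\ge2h$,
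$$\|\bar A\|\le(6+\lceil\log_2(2h)\rceil)\,\omega.$$
By (14), $K_G(\varepsilon,\sigma_0)\le C\omega\log\log(8d)$ for an absolute constant $C$.

In both cases, Lemma 13 completes the proof. ∎

### 6.3 Proof of Theorem 2 and Corollaries 3 and 4

For Theorem 2, take $\varepsilon=\sqrt{k/n}/L$, so that $\mathcal R(G,\varepsilon)\le2\sqrt{k/n}$. Let $c_1$ be the constant in the lower bound of Theorem 5. If $k/n$ is small enough, then $\varepsilon\le1$ and $2\sqrt{k/n}<c_1$. Hence
$$K_G(\varepsilon,n^{-1/2}/d)\le2\sqrt{k/n}/c_1.$$
The minimizing mask has $\|M\|_\circ\le2L/c_1$ and $\|M\|_{\rm col}\le2d\sqrt k/c_1$. For vertex-transitive graphs, use $K_G(\varepsilon,n^{-1/2})$ instead.

For Corollary 3, note that $d\log p\ge2$, so constant factors can be absorbed into the exponents. Suppose that (b) holds. If $\delta>1$, the error of $\hat\Omega$ is at most $3\nu\delta$. Otherwise $1+\sqrt d\,\varepsilon+d\delta\le(2+\nu)d$, and Theorem 1 with $a=1$ and $k=(d\log p)^{b'}$ gives (a).

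Conversely, suppose that (a) holds, with $L\ge1$ without loss of generality. Take $n=p$ and $k=(d\log p)^{2b}$. If $k\le cp$, Theorem 2 supplies the required mask. If $k>cp$, the all-ones mask does.

For Corollary 4, we use the minimum distance method of Yatracos (1985). We may assume that $\delta\le1$. On half of the data, compute the estimate of Theorem 1 for each graph, with $a+2$ in place of $a$. Clip its eigenvalues to $[\nu^{-1},\nu]$, and denote the inverses by $\hat\Sigma_1,\hat\Sigma_2,\dots$.

Let $\mathcal V$ contain, for each pair $i,j$, a unit eigenvector attaining $\|\hat\Sigma_i-\hat\Sigma_j\|$. Let $S^\circ$ be the second moment matrix of the remaining data, and choose $\hat\imath$ to minimize $\max_{v\in\mathcal V}|v'(\hat\Sigma_i-S^\circ)v|$. For every $j$,
$$\|\hat\Sigma_{\hat\imath}-\hat\Sigma_j\|\le2\|\hat\Sigma_j-\Sigma_0\|+2\max_{v\in\mathcal V}|v'(S^\circ-\Sigma_0)v|.$$
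Since $|\mathcal V|\le p^2$, chi-square tail bounds show that the last maximum is at most $C\delta$ with probability at least $1-p^{-a}/2$. Inversion is $\nu^2$-Lipschitz on $\mathcal C$, so $\hat\Sigma_{\hat\imath}^{-1}$ has the stated property. ∎

### 6.4 Proof of Propositions 7 and 8 and Corollary 9

For Proposition 7, let $B(i)$ be the block containing $i$. Let $\mathcal E_i$ be the event $N_i\subset B(i)$, and put
$$M^0_{ij}=\mathbb P\{B(i)=B(j)\mid\mathcal E_i\}.$$
Choose orthonormal vectors $e_B$ indexed by vertex sets. Then $M^0_{ij}$ is the $L^2$ inner product of $\mathbf 1_{\mathcal E_i}e_{B(i)}/\mathbb P(\mathcal E_i)$ and $e_{B(j)}$. By (1), $\|M^0\|_\circ\le\sqrt2$.

The entries of $M^0$ lie in $[0,1]$, equal one when $i\sim j$, and are at most $2\mathbb P\{B(i)=B(j)\}$. Its row and column sums are thus at most $2k$. So $\operatorname{sym}M^0$ is a mask with multiplier norm at most $\sqrt2$ and squared column norms at most $2k$.

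For Proposition 8, let $\Gamma$ be the adjacency matrix, and put $u=\sigma^2/\varepsilon^2$ and $\theta=\theta(u)$. Let $w$ attain the maximum that defines $\theta$. By maximality, an eigenvalue with $w<1$ is no larger in absolute value than any eigenvalue with $w>0$. Hence $\|\Gamma-\Gamma w(\Gamma)\|\le\theta$. Also, $\Gamma w(\Gamma)$ has Frobenius norm at most $\theta\sqrt{pu}$. For every mask,
$$pr=\mathbf 1'\big[M\circ(\Gamma-\Gamma w(\Gamma))\big]\mathbf 1+\operatorname{tr}[M\Gamma w(\Gamma)]\le p\theta\big(\|M\|_\circ+\sqrt u\,\|M\|_{\rm col}\big).$$
This is the lower bound.

For the upper bound, put $M^0=r\,\Gamma w(\Gamma)/(u\theta^2)$. Functions of $\Gamma$ are invariant under automorphisms, so they are constant on the edges and constant on the diagonal. The value of $M^0$ on an edge is $\operatorname{tr}(M^0\Gamma)/(pr)=1$. By (2) and Cauchy-Schwarz,
$$\|M^0\|_\circ\le\frac{r\,\mathbb E[|\mu|w(\mu)]}{u\theta^2}\le\frac r\theta,\qquad\|M^0\|_{\rm col}^2=\frac{r^2\,\mathbb E[\mu^2w(\mu)^2]}{u^2\theta^4}\le\frac{r^2}{u\theta^2}.$$
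Resetting the diagonal to one produces a mask. This increases the multiplier norm by at most $1+r/\theta$ and the column norm by at most one. Since $\theta\le r$ and $\sigma\le\varepsilon$, we obtain $K_G(\varepsilon,\sigma)\le5\varepsilon r/\theta$.

Under the hypothesis of Corollary 9, $1+\sqrt d\,\varepsilon+d\delta\le3$. Theorem 5 then gives $\mathcal R(G,\varepsilon)\le CK_G(\varepsilon,\delta)$.

For lattice graphs, Proposition 7 gives $K_G(\varepsilon,\delta)\le C\varepsilon$, and $\underline K\ge\varepsilon$ holds for every graph.

For the hypercube with $p=2^m$ vertices, $r=m$ and $\mu$ is distributed as a sum of $m$ independent signs. The standard binomial bounds
$$ce^{-Ct^2/m}\le\mathbb P(|\mu|\ge t)\le2e^{-t^2/(2m)}\qquad(0\le t\le m)$$
give $\theta(u)\asymp\sqrt{m\log(e/u)}$ for $1/p\le u\le1$. The hypothesis implies $\log^3p\le n\varepsilon^2\le p$. Hence $\log(e\varepsilon^2/\sigma^2)\asymp\log(n\varepsilon^2)$ for both $\sigma=\delta$ and $\sigma=n^{-1/2}$. Proposition 8 and the vertex-transitive case of Theorem 5 give the rate.

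In a connected Ramanujan graph, all but at most two eigenvalues are at most $2\sqrt r$ in absolute value. For $u=1/(n\varepsilon^2)$ we have $up\ge d$, so
$$\theta(u)^2\le4r+2r^2/(up)\le6r.$$
Thus $K_G(\varepsilon,n^{-1/2})\ge\varepsilon\sqrt{r/6}$. The zero-one mask gives $K_G(\varepsilon,\delta)\le2\sqrt d\,\varepsilon$, and Theorem 5 completes the proof. ∎
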